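# How Many Expectations Does Planning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An expectation model predicts only the mean of the next feature vector. Such a model supports planning when the true values are linear in the features, but finding those features requires knowing the environment. We ask how many features are needed if they are chosen before the environment is seen and the planner may use their expectations in any way. For $n$ states, $A$ actions, discount factor $\gamma$, accuracy $\epsilon$ and failure probability $\delta$, the answer in large state spaces is

$$\Theta\!\left(\frac{\log n\,\log(nA/\delta)}{(1-\gamma)^3\epsilon^2}\right).$$

This is $\log n$ times the number of samples per state-action pair needed with a sample model. Specifically, we 1) show that linear value functions, deterministic features and Gaussian features each require polynomially many features in $n$, 2) construct random features whose expectation can be decoded into next-state samples, 3) give a planning algorithm that attains the bound, and 4) prove a matching lower bound for all features and planners, even when the model has infinite precision.

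## 1 Introduction

A model of a stochastic environment can report a distribution, a sample or an expectation. Wan et al. [2019] observed that expectations give exact Bellman backups when the value function is linear in the features, and argued that expectation models should therefore be paired with linear value functions. They also noted that what an expectation misses can be restored by adding features, such as the AND of two existing ones. Taken to its end, this remedy uses one feature per state, and the expectation model becomes a distribution model. How early can one stop?

The question has content only if the features come first, since otherwise the single feature $v_\pi$ suffices to evaluate $\pi$. We therefore consider features drawn independently of the environment, and determine the number needed up to a constant factor. It is polylogarithmic in the number of states, provided that the value function is *not* linear.

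Later work has kept linearity or replaced it with other structure. Kudashkina et al. [2021] extended expectation models to control with linear state values. Sharma and Precup [2026] obtained closed-form non-linear backups by pairing Gaussian dynamics with radial-basis values. Amortila et al. [2024] built low-dimensional features by random projection, but their features depend on the environment and require a coverability condition. For sample models, the cost of planning is known to be $\Theta((1-\gamma)^{-3}\epsilon^{-2}\log(nA/\delta))$ samples per state-action pair [Azar et al., 2013; Zurek and Chen, 2026]. We know of no corresponding result for expectation models.

Our starting point is that an expected feature vector is a linear sketch of the next-state distribution. Sampling from linear sketches is well studied [Monemizadeh and Woodruff, 2010; Andoni et al., 2011; Jayaram and Woodruff, 2018], and our upper bound combines that idea with variance-reduced value iteration [Sidford et al., 2018; Jin et al., 2024]. The main technical contribution is the lower bound. Known bounds for samplers [Kapralov et al., 2017] and sparse recovery [Do Ba et al., 2010] do not apply directly, because a planner never has to name a next state. We show that, in the worst case, it nevertheless cannot do better than decoding samples.

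## 2 Problem Setting

An environment is a finite MDP with $n$ states, $A$ actions, dynamics $p(s'|s,a)$, expected rewards $r(s,a)\in[0,1]$ and discount factor $\gamma$. We write

$$H\doteq\frac1{1-\gamma},\qquad N\doteq\frac{H^3}{\epsilon^2}\log\frac{nA}{\delta}.$$

Logarithms are natural, and $\|\cdot\|$ is the maximum norm. For a feature map $\mathbf x:\mathcal S\to\mathbb R^m$, the exact expectation model consists of $r$ and

$$\hat{\mathbf x}^*(s,a)\doteq\sum_{s'}p(s'|s,a)\,\mathbf x(s').$$

When $\mathbf x$ is injective, which one extra feature ensures, this is the best non-linear expectation model of Wan et al. [2019].

A *scheme* draws a random seed, independent of the environment, that determines $\mathbf x$. Its planner receives the seed and the whole model $(r,\hat{\mathbf x}^*)$, and has unlimited computation. The scheme is *sound* if, in every environment, it does the following with probability at least $1-\delta$.

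- **Evaluation** ($A=1$): it returns the values of all states to within $\epsilon$.
- **Control** ($A\ge2$): it returns a policy $\pi$ with $\|v_*-v_\pi\|\le\epsilon$.

Evaluating a given policy reduces to the case $A=1$ by averaging the model over actions. Throughout, we assume:

**Assumption 2.1.** $\gamma\ge1/2$, $0<\epsilon\le1$ and $0<\delta\le1/3$.

Since $n$ one-hot features always suffice, a matching lower bound also requires a large state space:

**Assumption 2.2.** $\epsilon\le H/600$, $A\le n$, and $N\le n^{1-\beta}$ for a fixed $\beta\in(0,1)$. Moreover, $n$ exceeds a constant depending only on $\beta$.

All proofs are in the supplementary materials.

## 3 Why the Usual Choices are Not Enough

We first examine three familiar designs. In the last two, the planner is unrestricted.

**Proposition 3.1.** *Suppose $\epsilon<H/8$ and a scheme is sound for evaluation.*

1. *If its estimate has the form $\mathbf x(s)^\top\mathbf w$, then $m\ge n/2$.*
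2. *If its features are deterministic, then $m\ge n-2$.*
3. *If its feature values are independent standard Gaussians, then $m=\Omega(\sqrt{n/\log n})$.*

A compact scheme thus needs non-linear values and random features, and ordinary Gaussian projections do not suffice.

## 4 Expectation Models and Sampling

We divide the features into independent blocks of dimension $d$, called *heads*. Within a head, write $\langle y,y'\rangle\doteq y^\top y'/d$ and $|y|\doteq\langle y,y\rangle^{1/2}$.

To draw a head, give each state an independent Poisson(1) number of *keys*. A key is a pair $(u,\theta)$, with $u$ uniform on $(0,1)$ and $\theta$ uniform on $\{\pm1\}^d$, all independent. The head's features are

$$\mathbf x_h(s)\doteq\sum_{\text{keys }(u,\theta)\text{ of }s}\theta/u .$$

The head also draws an independent threshold $\xi$, uniform on $[2,3]$. A key *fires* at $y\in\mathbb R^d$ if

$$g(y,\theta)\doteq\langle y,\theta\rangle-\tfrac12|y|>\xi .$$

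If exactly one key fires, the head *votes* for the state that owns it. Otherwise it abstains.

In the expected feature vector, a key of $s'$ has coefficient $p(s'|s,a)/u$. The expected number of keys of $s'$ with coefficient above one is exactly $p(s'|s,a)$, and the remaining keys largely cancel. Scaling by $1/u$ is the precision sampling of Andoni et al. [2011]. The Poisson number of keys is a limiting form of the coordinate duplication of Jayaram and Woodruff [2018].

We allow the model's predicted features to be inexact:

**Assumption 4.1.** In head $h$, the model outputs $\hat{\mathbf x}_h(s,a)=\hat{\mathbf x}^*_h(s,a)+e_h(s,a)$ with $|e_h(s,a)|\le\tau$. The pairs (head $h$, $e_h$) are i.i.d. over $h$.

The error may depend on its own head, so this covers rounding as well as i.i.d. bounded noise.

**Proposition 4.1.** *If*

1. *Assumption 4.1 holds, and*
2. *$\rho\doteq ne^{-d/8}+3\tau\le1/200$,*

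*then for every $(s,a)$, a head votes at $\hat{\mathbf x}_h(s,a)$ with probability at least $1/25$. Given that it votes, the law $p'(\cdot|s,a)$ of its vote is within total variation distance $50\rho$ of $p(\cdot|s,a)$.*

This yields a non-linear value function. For a table $\mathbf w\in\mathbb R^n$, let $\hat v(\mathbf y,\mathbf w)$ be the average of $\mathbf w$ over the votes cast at $\mathbf y$. For fixed $\mathbf w$ and enough heads, $\hat v(\hat{\mathbf x}(s,a),\mathbf w)$ is then close to $\sum_{s'}p(s'|s,a)w(s')$. This is consistent with the argument of Wan et al. for linearity, which concerns exact equality for general distributions. Planning needs only approximate equality for the distributions of one environment.

## 5 Planning with Decoded Expectations

All state-action pairs share the same features, so their votes are dependent. Analyses of the empirical MDP that use independence between pairs [Agarwal et al., 2020] therefore do not apply. We instead use fresh heads for each sweep and back up only the change in values, following the recursive variance reduction of Jin et al. [2024]. These changes shrink geometrically, so the groups of heads can shrink too.

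Set

$$\kappa=\frac{\epsilon}{20H^{3/2}},\qquad R=\Big\lceil H\log\frac1\kappa\Big\rceil,\qquad M=\frac2{\kappa^2}\log\frac{12nA}\delta,\qquad \lambda=\Big\lceil4\log\frac{4(R+1)nA}\delta\Big\rceil .$$

Let $M_0=\lambda+\lceil M\rceil$ and $M_t=\lambda+\lceil M\gamma^{t-1}/H\rceil$ for $1\le t\le R$. In each of two passes, sweep $t$ has its own group of $50M_t$ heads. The function $\hat v_t(\mathbf y,\mathbf w)$ averages $\mathbf w$ over that group's first $M_t$ votes at $\mathbf y$, and is zero if there are fewer.

> **Algorithm 1: Decoded Value Iteration**
>
> **Input:** expectation model $(r,\hat{\mathbf x})$. Updates apply to all $(s,a)$, and $w_t(s)$ denotes $\max_aQ_t(s,a)$ for $t\ge1$.
>
> 1. $\mathbf w\leftarrow\mathbf 0$
> 2. **for** pass $=1,2$ **do**
> 3. $\quad\mathbf w_0\leftarrow\mathbf w$
> 4. $\quad Q_1(s,a)\leftarrow r(s,a)+\gamma\,\hat v_0(\hat{\mathbf x}(s,a),\mathbf w_0)$
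> 5. $\quad$**for** $t=1,\dots,R$ **do**
> 6. $\qquad Q_{t+1}(s,a)\leftarrow Q_t(s,a)+\gamma\,\hat v_t(\hat{\mathbf x}(s,a),\mathbf w_t-\mathbf w_{t-1})$
> 7. $\quad\mathbf w\leftarrow\mathbf w_{R+1}$
>
> **Output:** $\mathbf w$ and a policy $\hat\pi$ greedy for $Q_{R+1}$.

**Theorem 5.1 (Soundness of Decoded Value Iteration).** *If*

1. *$d=\lceil8\log(400nH^2/\epsilon)\rceil$, and*
2. *Assumption 4.1 holds with $\tau=\epsilon/(1200H^2)$,*

*then Algorithm 1 uses $O(N\log(nH/\epsilon))$ features. In every environment, with probability at least $1-\delta$, its output satisfies $\|\mathbf w-v_*\|\le\epsilon$ and $\|v_*-v_{\hat\pi}\|\le\epsilon$.*

The theorem also applies to a model learned by averaging next feature vectors over data collected independently of the seed. Such a model is exact for the empirical MDP, so the guarantee holds for that MDP despite the features' heavy tails.

Binary features, as in the AND example, cost at most one more logarithm.

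**Corollary 5.1.** *There is a sound scheme with $O(N\log^2(nAH/(\epsilon\delta)))$ features, all taking values in $\{0,1\}$.*

## 6 Why Fewer Features are Not Enough

Counting bits does not give a lower bound, because a single real expectation can encode a whole sparse distribution. We construct distributions for which each feature carries only a constant amount of useful information. The geometric mixture below adapts a device of Do Ba et al. [2010].

Let $L=\lceil\log_2n\rceil$. Take a hub state $o$ and *cells* $(\ell,i,b)\in[L]\times[k]\times[B]$, where $LkB<n$. For each level $\ell$, draw $T_\ell$ uniformly from $[B]^k$, and let $\mu_\ell$ be uniform on the $k$ cells $(\ell,i,T_{\ell,i})$. Let $p_{L+1}$ give each cell $c$ mass $u_c/n^2$, with $u_c$ uniform on $[0,1]$, and give the rest to $o$. All draws are independent. Define

$$p_\ell\doteq\tfrac12\mu_\ell+\tfrac12p_{\ell+1},\qquad Y_\ell\doteq\sum_sp_\ell(s)\,\mathbf x(s).$$

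**Proposition 6.1.** *For every fixed feature map with $m$ features, the mutual information satisfies*

$$\frac1L\sum_{\ell=1}^LI(T_\ell;Y_\ell)\le3m .$$

Next we make the value depend on how often the next state is *marked*. The planner knows all the marks. To exploit them it needs to locate individual next states, and locating one costs about $\log B$ nats.

**Proposition 6.2.** *Suppose*

1. *$T$ is uniform on $[B]^k$, with $B\ge2$, and $Y$ is jointly distributed with $T$;*
2. *under $\mathbb P_0$, the marks $(Z_{i,b})$ are i.i.d. Bernoulli$(q)$ and independent of $(T,Y)$, where $0<q\le1/2$;*
3. *under $\mathbb P_1$, the marks are independent given $(T,Y)$, with mean $q(1+\eta)$ if $b=T_i$ and mean $q$ otherwise, where $0<\eta\le1$.*

*Then the two laws of $(Y,Z)$ satisfy*

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{4q\eta^2}{\log B}\left(I(T;Y)+\frac k{\sqrt B}\right).$$

Placing many independent copies of this testing problem in one environment gives the lower bound.

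**Theorem 6.1 (Number of Features Needed for Planning).** *If Assumption 2.2 holds, then every sound scheme, for evaluation or for control, has $m\ge c\beta^2N\log n$. Consequently, the least number $m^*$ of features in a sound scheme satisfies*

$$c\beta^2\,N\log n\ \le\ m^*\ \le\ C\,N\log n ,$$

*where $c$ and $C$ are positive absolute constants.*

## 7 Conclusion

With features chosen independently of the environment, an expectation model needs $\Theta(N\log n)$ outputs where a sample model needs $\Theta(N)$ samples. Insisting on a linear value function raises this to $n/2$. The result concerns the size of the model's output: our planner still stores a value table, and its constants are large. It remains open whether binary features need the extra logarithm, and what the exact answer is when $N$ is close to $n$.

# Supplementary Materials

## 1 Proofs

### Proof of Proposition 3.1

*Part 1.* Make every state absorbing and draw $r$ uniformly from $\{0,1\}^n$, so that $v=Hr$. An accurate $\mathbf w$ lies in an open region of the arrangement of hyperplanes $\mathbf x(s)^\top\mathbf w=H/2$, and that region determines $r$. An arrangement of at most $n$ hyperplanes in $\mathbb R^m$ has at most $\sum_{i\le m}\binom ni$ regions. If $m<n/2$, the success probability is therefore at most $1/2$.

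*Part 2.* Suppose $m\le n-3$, and make all states except $s_0$ absorbing. By Radon's theorem, two distributions with disjoint supports on the absorbing states have the same mean feature vector. Give reward one on the first support and zero elsewhere. Using either distribution as the transition from $s_0$ produces the same model, but the value of $s_0$ is $\gamma H$ in one case and $0$ in the other. No planner succeeds with probability $2/3$ in both.

*Part 3.* Set

$$J=25m,\qquad \varsigma=(2\log(200J))^{-1/2},\qquad k=\lceil1250m/\varsigma^2\rceil,\qquad B=200m.$$

Suppose $n\ge1+2kB+2J$, a quantity of order $m^2\log(2m)$. It suffices to derive a contradiction.

All states except $s_0$ are absorbing. They include cells $(z,i,b)\in\{0,1\}\times[k]\times[B]$ with reward $z$, and $J$ pairs $(c^+,c^-)$. All other rewards are zero. Independently draw a fair bit $\Theta$, a uniform $T\in[B]^k$ and standard Gaussians $g_c$. From $s_0$, put mass $1/(2k)$ on each $(\Theta,i,T_i)$ and mass $(1\pm\varsigma g_c)/(4J)$ on $c^\pm$.

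These masses are all nonnegative with probability at least $0.99$, and then $v(s_0)=\gamma H\Theta/2$. Define $Y=\hat{\mathbf x}^*(s_0)$ by its linear formula in every case. A sound scheme guesses $\Theta$ from the seed and $Y$ with probability at least $2/3-0.01$.

The Davidson–Szarek bound states that a standard Gaussian $J\times m$ matrix has least singular value at least $\sqrt J-\sqrt m-t$, except with probability $e^{-t^2/2}$. Apply it to the rows $(\mathbf x(c^+)-\mathbf x(c^-))/\sqrt2$ with $t=3\sqrt m$. Except with probability $0.012$ over the features, the $g_c$ add Gaussian noise to $Y$ with covariance at least $\varsigma^2\mathbf I/(5000m)\succeq\mathbf I/(4k)$. Given the features, $Y$ can then be simulated from

$$U=k^{-1/2}\sum_i\mathbf x(\Theta,i,T_i)+G,\qquad G\sim\mathcal N(0,\mathbf I).$$

Fix $\Theta$, and let $f_{\mathbf x}$ be the density of $U$ given the features. Two independent draws of $T$ agree in $O\sim\mathrm{Bin}(k,1/B)$ positions. Over the random features, the corresponding copies of $U$ are jointly Gaussian, with coordinate variance $2$ and correlation $\omega=O/(2k)\le1/2$. For a bivariate normal density $\varphi_\omega$ with common marginal $\varphi$, direct integration gives $\int\varphi_\omega(y,y)/\varphi(y)\,dy=(1-\omega)^{-1}$. Since $m\le k$,

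$$1+\mathbb E\,\chi^2\big(f_{\mathbf x}\,\|\,\mathcal N(0,2\mathbf I)\big)=\mathbb E(1-\omega)^{-m}\le\mathbb E\,e^{mO/k}\le e^{2m/B}=e^{0.01}.$$

Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the laws of $U$ for the two values of $\Theta$ have expected total variation distance at most $0.101$. No guess succeeds with probability above $\frac12(1+0.101+0.012)<0.56$, a contradiction. **Q.E.D.**

### Proof of Proposition 4.1

Fix a state-action pair. Write $(p_s)$ for its next-state distribution and $Y=\sum_sp_s\mathbf x_h(s)$. Call a key of $s$ *heavy* if $u<p_s$ and *light* otherwise. The heavy and light keys form independent Poisson processes.

For a heavy key, put $t=u/p_s$. The triples $(s,t,\theta)$ have intensity $p\otimes\mathrm{Unif}(0,1)\otimes\mathrm{Unif}\{\pm1\}^d$. Their number is thus Poisson(1), and their owners are i.i.d. from $p$, independently of their $t$ and $\theta$. Moreover,

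$$Y=\sum_{\text{heavy}}\theta/t+Y_0,\qquad \mathbb E|Y_0|^2=\sum_s\int_{p_s}^1\frac{p_s^2}{u^2}\,du\le1,$$

where $Y_0$ is the contribution of the light keys.

Define an *ideal vote*: if exactly one heavy key fires at $Y$, vote for its owner, and otherwise abstain. Which heavy keys fire does not depend on their owners. The ideal vote is therefore $s$ with probability $\alpha p_s$, where $\alpha$ is the probability of voting.

With probability $1/e$ there is exactly one heavy key. In that case $g(Y,\theta)\ge\frac1{2t}-\frac32|Y_0|$, so by Jensen's inequality

$$\alpha\ge\frac1e\,\mathbb E\frac1{2\xi+3|Y_0|}\ge\frac1{8e}\ge\frac1{22}.$$

Now compare the ideal vote with the actual vote at any $y$ with $|y-Y|\le\tau$. Note that $g$ is $\frac32$-Lipschitz in $y$ and that $\tau\le1/3$.

For a light key, write $Y=z\theta+Y'$ with $0\le z\le1$. Given all owners and all $u$'s, $\theta$ is independent of $Y'$. By Hoeffding's inequality, $\langle Y',\theta\rangle\le|Y'|/2$ except with probability $e^{-d/8}$. When this holds,

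$$g(y,\theta)\le z+\tfrac12|Y'|-\tfrac12(|Y'|-z)+\tfrac32\tau\le2,$$

so the key does not fire. The expected number of light keys is at most $n$.

A heavy key can behave differently at $y$ and $Y$ only if $\xi$ is within $\frac32\tau$ of $g(Y,\theta)$. Given the keys, this has probability at most $3\tau$. The expected number of heavy keys is one.

The actual and ideal outcomes thus differ with probability at most $\rho$. The actual voting probability $\alpha'$ is within $\rho$ of $\alpha$, so $\alpha'\ge1/25$. For any set $S$ of states, $|\alpha'p'(S)-\alpha p(S)|\le\rho$, and hence $|p'(S)-p(S)|\le2\rho/\alpha'\le50\rho$. **Q.E.D.**

### Proof of Theorem 5.1

There are at most $100(2M+(R+1)(\lambda+1))$ heads. This is $O(N)$ because $R^2=O(H^3/\epsilon^2)$, which gives the feature count.

*Reduction to samples.* The parameters give $\rho\le\epsilon/(200H^2)$. By Proposition 4.1 and Chernoff's bound, a group casts fewer than $M_t$ votes for a given pair with probability at most $e^{-\lambda/4}$. The probability of any shortage is thus at most $\delta/2$.

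For the analysis, extend each group to an infinite i.i.d. sequence of heads. This changes the run only if there is a shortage. Each group now supplies $M_t$ i.i.d. samples from $p'(\cdot|s,a)$ for every pair, and different groups are independent. We use no independence between pairs.

Let $P$ be the transition operator of $p'$ and $P_t$ the empirical operator of sweep $t$. Until the last step, values and the Bellman optimality operator $\mathcal T$ refer to $p'$.

*One pass.* Put $D_t=\mathbf w_t-\mathbf w_{t-1}$ and $\Delta=\|D_1\|$. Each $P_t$ is stochastic, so $\|D_t\|\le\gamma^{t-1}\Delta$. The residual $E\doteq Q_{R+1}-r-\gamma P\mathbf w_{R+1}$ satisfies

$$E=\gamma(P_0-P)\mathbf w_0+\gamma\sum_{t=1}^R(P_t-P)D_t-\gamma PD_{R+1}.$$

Fix $(s,a)$ and condition on everything through sweep $0$. In each later sweep, reveal this pair's samples one at a time, and then the rest of the group. The sum is a martingale whose increments have squared ranges totalling at most

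$$\sum_{t=1}^R\frac{4\gamma^{2(t-1)}\Delta^2}{M_t}\le\frac{4H^2\Delta^2}M .$$

By the Azuma–Hoeffding inequality, its magnitude is at most $\kappa H\Delta$ except with probability $2e^{-\kappa^2M/2}=\delta/(6nA)$. Also $\gamma^R\le\kappa$. So, except with probability $\delta/6$ in each pass,

$$\|E-\gamma(P_0-P)\mathbf w_0\|\le2\kappa H\Delta. \tag{1}$$

*First pass.* Here $\mathbf w_0=0$ and $\Delta\le1$. By (1), its output $W$ satisfies

$$\|W\|\le H,\qquad\|W-\mathcal TW\|\le2\kappa H,\qquad\|W-v_*\|\le2\kappa H^2.$$

*Second pass.* Let $\sigma(f)(s,a)$ be the standard deviation of $f$ under $p'(\cdot|s,a)$. By Bernstein's inequality, except with probability $\delta/6$, we have entrywise

$$|(P_0-P)W|\le\kappa\sigma(W)+\kappa^2H\le2\kappa H.$$

Hence $\Delta\le4\kappa H$. Since $\kappa H\le1/20$, (1) gives

$$|E|\le\kappa\sigma(W)+9\kappa^2H^2\le2\kappa H. \tag{2}$$

Let $\pi_*$ be a deterministic optimal policy, and write $G_\pi=(\mathbf I-\gamma P_\pi)^{-1}$. The definition of $E$ and the greediness of $\hat\pi$ imply

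$$v_*+G_{\pi_*}E_{\pi_*}\le\mathbf w=v_{\hat\pi}+G_{\hat\pi}E_{\hat\pi}. \tag{3}$$

By (2) and (3), $\|v_*-v_{\hat\pi}\|\le4\kappa H^2$. For $\pi\in\{\pi_*,\hat\pi\}$ we therefore have $\|W-v_\pi\|\le6\kappa H^2$, and so

$$|E|\le\kappa\sigma(v_\pi)+15\kappa^2H^2.$$

We now use the total-variance argument of Azar et al. [2013]. Let $\sigma_\pi(s)=\sigma(v_\pi)(s,\pi(s))$. Then

$$\gamma^2\sigma_\pi^2=\gamma^2P_\pi v_\pi^2-(v_\pi-r_\pi)^2\le2H-(\mathbf I-\gamma P_\pi)v_\pi^2 .$$

Thus $G_\pi\sigma_\pi^2\le8H^2$. Because $G_\pi/H$ is stochastic, Jensen's inequality gives $G_\pi\sigma_\pi\le3H^{3/2}$. It follows that

$$G_\pi|E_\pi|\le3\kappa H^{3/2}+15\kappa^2H^3\le\epsilon/5 .$$

By (3), $\|\mathbf w-v_*\|\le\epsilon/5$ and $\|v_*-v_{\hat\pi}\|\le2\epsilon/5$.

*Returning to the environment.* Replacing $p'$ by $p$ changes the value of every policy by at most $50\rho H^2\le\epsilon/4$. Both errors remain below $\epsilon$, and the total failure probability is at most $\delta/2+3\delta/6=\delta$. **Q.E.D.**

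### Proof of Corollary 5.1

Apply Theorem 5.1 with failure probability $\delta/2$, and let $K$ be the number of heads. Round each feature to a multiple of $\tau$. The exact model of the rounded features satisfies Assumption 4.1 for the original ones.

Except with probability $\delta/2$, there are at most $4nK/\delta$ keys and every key has $u\ge\delta/(4nK)$. All features then have magnitude at most $(4nK/\delta)^2$. On this event, replace each rounded feature by its $O(\log(nK/(\delta\tau)))$ binary digits, after a fixed shift. Otherwise use arbitrary digits. A rounded feature is an affine function of its digits, so the planner recovers its expectation from theirs. **Q.E.D.**

### Proof of Proposition 6.1

Given $T_{<\ell}$, the vector $Y_1$ is an invertible affine function of $Y_\ell$. Also, $(T_\ell,Y_\ell)$ is independent of $T_{<\ell}$. By the chain rule,

$$\sum_\ell I(T_\ell;Y_\ell)=\sum_\ell I(T_\ell;Y_1\mid T_{<\ell})=I(T_1,\dots,T_L;Y_1).$$

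Let $m'\le m$ be the dimension spanned by the vectors $\mathbf x(c)-\mathbf x(o)$ over all cells $c$. The case $m'=0$ is trivial. Otherwise, choose among these vectors a basis of maximal volume. By Cramer's rule, each of the vectors has coordinates in $[-1,1]$ in this basis. The coordinate vector $Y'$ of $Y_1-\mathbf x(o)$ therefore lies in $[-1,1]^{m'}$, and its differential entropy is at most $m'\log2$.

Condition on all the $T_\ell$ and on the $u_c$ of the non-basis cells. Then $Y'$ is uniform on a cube of side $2^{-L}n^{-2}$. Subtracting entropies,

$$I(T_1,\dots,T_L;Y_1)\le m'\log(2^{L+1}n^2)\le m(3L+1)\log2\le3mL .$$

**Q.E.D.**

### Proof of Proposition 6.2

Write $Z_i=(Z_{i,b})_b$, and let $\omega$ be the posterior of $T_i$ given $(Y,Z_{<i})$ under $\mathbb P_1$. The conditional likelihood ratio of $Z_i$ is

$$1+\frac\eta{1-q}\sum_b\omega_b(Z_{i,b}-q).$$

The conditional KL divergence is at most the corresponding $\chi^2$ divergence, which is

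$$\frac{q\eta^2}{1-q}\sum_b\omega_b^2\le2q\eta^2\max_b\omega_b .$$

Apply the inequality $\mathbb E_\omega f\le\mathrm{KL}(\omega\|\mathrm{Unif})+\log\mathbb E_{\mathrm{Unif}}e^f$ to $f=\frac12\log B\cdot\mathbb I_{\{b\}}$. This gives

$$\max_b\omega_b\le\frac2{\log B}\Big(\mathrm{KL}(\omega\|\mathrm{Unif})+B^{-1/2}\Big).$$

The marks $Z_{<i}$ are generated from $T_{<i}$ using independent randomness, and the coordinates of $T$ are independent. Hence

$$\mathbb E_1\,\mathrm{KL}(\omega\|\mathrm{Unif})=I(T_i;Y,Z_{<i})\le I(T_i;Y,T_{<i})=I(T_i;Y\mid T_{<i}).$$

Since $Y$ has the same law under both measures, summing over $i$ with the chain rules for KL divergence and mutual information proves the claim. **Q.E.D.**

### Proof of Theorem 6.1

The upper bound follows from Theorem 5.1, since $H/\epsilon\le N\le n$. For the lower bound, set

$$q=\frac1H,\qquad\eta=\frac{600\epsilon}H,\qquad K=B=\lceil n^{\beta/3}\rceil,\qquad\Lambda=\log\frac{2K}\delta,\qquad k=\Big\lceil\frac{64\Lambda}{q\eta^2}\Big\rceil .$$

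By Assumption 2.2,

$$\eta\le1,\qquad k\le\frac{65\Lambda}{q\eta^2}\le N,\qquad\frac1n\le\frac{q\eta}8,\qquad K(LkB+3)\le n .$$

*The environment.* We use $K$ independent components on disjoint sets of states. Unused states are absorbing with zero reward.

Each component contains the construction of Section 6, a uniformly random level $j\in[L]$ and a fair bit $\Theta$. Mark the cells of level $j$ according to $\mathbb P_\Theta$ in Proposition 6.2, with $T=T_j$. Marked cells are absorbing with reward zero. The hub and all unmarked cells have reward one and next-state distribution $p_j$. All actions act alike in these states.

If $f$ is the mass that $p_j$ gives to marked cells, the value of the hub is

$$V(f)=\frac1{q+\gamma f}.$$

Let $F=k^{-1}\sum_iZ_{i,T_{j,i}}$, so that $F/2\le f\le F/2+1/n$. By Chernoff's bounds, except with probability $e^{-kq\eta^2/64}\le\delta/(2K)$, we have $F\le q(1+\eta/4)$ if $\Theta=0$ and $F\ge q(1+3\eta/4)$ if $\Theta=1$. Call the component *typical* in this case. In a typical component,

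$$\Theta=0\ \Rightarrow\ f\le f_0\doteq\tfrac q2\big(1+\tfrac\eta2\big),\qquad\Theta=1\ \Rightarrow\ f\ge f_1\doteq\tfrac q2\big(1+\tfrac{3\eta}4\big).$$

Since $f_0,f_1\le q$,

$$V(f_0)-V(f_1)\ge\frac{\gamma q\eta/8}{4q^2}\ge\frac\eta{64q}>9\epsilon .$$

An $\epsilon$-accurate value for the hub therefore reveals $\Theta$.

For control, add two states to each component. The first is absorbing, with its reward chosen so that its value is $(V(f_0)+V(f_1))/2$. The second is a decision state with zero reward, where one action leads to the hub and all others lead to the new absorbing state. In a typical component, the two action values differ by more than $2\epsilon$, with sign determined by $\Theta$. An $\epsilon$-optimal policy makes the better choice with probability above $1/2$, so it also reveals $\Theta$.

In both problems, a sound scheme thus identifies all $K$ bits with probability at least $1-3\delta/2$.

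*What the planner can learn.* Fix the seed and the planner's own randomness. The model of a component is then a function of $(j,Y_j,Z)$. Apply Proposition 6.2 for each $j$ and average using Proposition 6.1. The KL divergence between the laws of this triple under $\Theta=1$ and $\Theta=0$ is at most

$$D\doteq\frac{4q\eta^2}{\log B}\Big(3m+\frac k{\sqrt B}\Big).$$

By the Bretagnolle–Huber inequality, any guess of the fair bit $\Theta$ from this triple errs with probability at least $e^{-D}/4$. The components are independent, so the posterior of the $K$ bits factorizes, and all of them can be guessed with probability at most $(1-e^{-D}/4)^K$. This holds for every seed. Therefore

$$\exp(-Ke^{-D}/4)\ge1-\tfrac32\delta\ge e^{-3\delta},$$

which gives $D\ge\Lambda-\log24$.

For $n$ large in terms of $\beta$, we have $\log24\le\Lambda/4$ and

$$\frac{4q\eta^2k}{\sqrt B\log B}\le\frac{260\Lambda}{\sqrt B\log B}\le\frac\Lambda4 .$$

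It follows that

$$m\ge\frac{\Lambda\log B}{24q\eta^2}=\frac{H^3\Lambda\log B}{24\cdot600^2\,\epsilon^2}.$$

Finally, $\log B\ge\frac\beta3\log n$, and $\Lambda\ge\frac\beta6\log(nA/\delta)$ because $A\le n$. Hence $m\ge c\beta^2N\log n$. **Q.E.D.**
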